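# Uniform Freezing: A Scale-Free Arc-Length Law for Multi-Modal Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agliari, Barra, Ladiana and Lepre proved that every trajectory of Consensus Split-Bank Attention has finite arc length, but gave no bound on that length. We prove that a stretch of trajectory on which the energy falls by $\Delta/\beta$ has length at most $C_K\,\beta^{-1/2}\max\{\Delta^{1/2},\Delta^{\gamma_K}\}$. The constant $C_K$ and the exponent $\gamma_K\ge 2^{-O(K^6)}$ depend only on the number $K$ of prototypes. The keys, graph, dimension, number of modalities, temperature and initial state are arbitrary. We also bound the motion of the consensus distribution and obtain a step count that is logarithmic in the dissipated energy. Both constants must depend on $K$. The constant $C_K$ is not computed.

## 1 · THE PROBLEM

### Finite Length Without a Bound

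The memory of [1] has $L$ modalities with states $z^{(a)}\in\mathbb R^d$, keys $k^{(a)}_\mu$ for $K\ge2$ prototypes, and a graph matrix $\bar A$. Stack the states into $z\in\mathbb R^{Ld}$. Let $X$ be the matrix whose columns are the mixed prototypes $x_\mu$, where $x^{(a)}_\mu=\sum_{a'}\bar A_{aa'}k^{(a')}_\mu$. Consensus Split-Bank Attention (CSA) is the iteration

$$z_{t+1}=Xp(z_t),\qquad p(z)=\operatorname{softmax}\big(\beta(X^\top z+b)\big),$$

with energy

$$\mathcal E(z)=\tfrac12\|z\|^2-\frac1\beta\log\sum_{\mu=1}^K e^{\beta(\langle x_\mu,z\rangle+b_\mu)},\qquad \nabla\mathcal E(z)=z-Xp(z).$$

We allow arbitrary biases $b_\mu$. The model of [1] has $b=0$, and for $L=1$ it is the Modern Hopfield Network [2].

Theorem 1 of [1] makes two assertions. Each step lowers the energy by at least $\frac12\|z_{t+1}-z_t\|^2$, and every trajectory has finite length and converges. The first assertion is **uniform**: it bounds the sum of *squared* steps in the same way for every memory. The second is not. It uses a Kurdyka–Łojasiewicz inequality whose exponent, constant and neighbourhood depend on the memory and on the unknown limit. It therefore does not say how far the state can drift while losing little energy.

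**Convergence results.** The function $e^{-\beta\mathcal E}$ is proportional to an isotropic Gaussian mixture, and CSA is mean shift for that mixture. Yamasaki and Tanaka [3] prove convergence of mean shift, with rates expressed through the Łojasiewicz exponent at the limit. Villatoro [4] treats relaxed Hopfield updates and gives explicit geometric rates near well-separated patterns.

**Length bounds.** O-minimal methods bound the length of gradient trajectories in bounded regions [5, 6]. They do not by themselves give a power law valid across a family of energies. For example, the gradient flow of $\varepsilon x$ crosses $[0,1]$ while dissipating only $\varepsilon$.

**Stationary points.** Bounds on the number of nondegenerate stationary points, or of components of the stationary set, appear in [7, 8]. The closest result to ours is due to Wang [9], who used Ax's transcendence theorem to prove that a homoscedastic Gaussian mixture has finitely many stationary points. This was extended to unequal covariances in [10, 11]. These results concern exact zeros of the gradient. We need to control approximate zeros uniformly, even as prototypes escape to infinity and weights vanish.

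## 2 · OUR SOLUTION

### Dissipation in Units of Temperature

Write $p_t=p(z_t)$ and $\delta_t=\beta\big(\mathcal E(z_t)-\mathcal E(z_{t+1})\big)$. Let $Z_t$ be the normalizer of $p_t$. Since $Xp_t=z_{t+1}$,

$$\mathrm{KL}(p_t\|p_{t+1})=\log(Z_{t+1}/Z_t)-\beta\langle z_{t+1},z_{t+1}-z_t\rangle .$$

Substituting in the energy gives the standard descent identity

$$\delta_t=\tfrac\beta2\|z_{t+1}-z_t\|^2+\mathrm{KL}(p_t\|p_{t+1}).\tag{1}$$

With Pinsker's inequality, this yields

$$\sqrt\beta\,\|z_{t+1}-z_t\|\le\sqrt{2\delta_t},\qquad \|p_{t+1}-p_t\|_1\le\sqrt{2\delta_t}.\tag{2}$$

Thus $\sum_t\sqrt{\delta_t}$ controls both the state and the consensus. The energy is bounded below, so we may write $\mathcal E(z_\infty)$ for $\lim_t\mathcal E(z_t)$.

**Theorem 1 — Uniform Arc Length & Strong Convergence**

*For every $K\ge2$ there are $C_K<\infty$ and $\gamma=\gamma_K\in(0,\frac14]$, with $\gamma_K\ge2^{-O(K^6)}$, such that the following holds for all $L$, $d$, $\bar A$, keys, biases, $\beta>0$ and $z_0$. Let $0\le t_0<t_1\le\infty$ and put $\Delta=\beta\big(\mathcal E(z_{t_0})-\mathcal E(z_{t_1})\big)$.*

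*(i) The motion is bounded by the dissipation:*

$$\sum_{t_0\le t<t_1}\Big(\sqrt\beta\,\|z_{t+1}-z_t\|+\|p_{t+1}-p_t\|_1\Big)\le C_K\max\{\Delta^{1/2},\Delta^{\gamma}\}.$$

*(ii) For $0<\varepsilon\le1$, the number of times $t\in[t_0,t_1)$ with $\delta_t>\varepsilon^2$ is at most*

$$C_K\big(\varepsilon^{-(1-2\gamma)}+\log(1+\Delta)\big).$$

*(iii) The trajectory converges to a stationary point $z^*$, and $\|z_t-z^*\|=O(t^{-\gamma})$. The implied constant in this last estimate may depend on the memory, on $\beta$ and on $z_0$.*

Part (i) contains the finite-length assertion of [1]. When $\Delta\ge1$, it bounds the length by $C_K$ times the square root of the energy drop. This is the form one expects for a strongly convex energy, although $\mathcal E$ may have many wells and saddles. In part (ii), the descent inequality alone would give only $\Delta/\varepsilon^2$.

Theorem 1 follows from a static statement about the landscape.

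**Theorem 2 — No Long Flat Valleys**

*With $C_K$ and $\gamma$ as above, for every memory, every $\beta>0$ and every $\eta>0$, put*

$$V_\eta=\{z:\sqrt\beta\,\|\nabla\mathcal E(z)\|\le\eta\},\qquad \psi(\eta)=\max\{\eta,\eta^{2\gamma}\}.$$

*(a) The set $V_\eta$ is covered by at most $C_K$ balls of radius $C_K\,\psi(\eta)/\sqrt\beta$.*

*(b) The set $\beta\mathcal E(V_\eta)$ is covered by at most $C_K$ intervals of length $C_K\,\eta\,\psi(\eta)$.*

Letting $\eta\to0$ in (a) recovers Wang's finiteness theorem.

## 3 · THEORY

### Rigidity, Valleys & Length

**Key idea:** Along a curve of stationary points, the increments of $(p,\log p)$ are isotropic for the standard symplectic form. This condition mentions neither $X$ nor $\beta$. We can therefore replace the unbounded family of memories by the compact family of Lagrangian subspaces, and prove one quantitative statement on that family.

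Below, $C$ and $c$ denote positive constants depending only on $K$. The constants implied by $O(\cdot)$ in exponents are absolute. Replacing $(z,X,b,\mathcal E)$ by $(\sqrt\beta z,\sqrt\beta X,\beta b,\beta\mathcal E)$, we assume $\beta=1$ throughout this section. We write $g=\nabla\mathcal E$ and fix

$$m=2^{K(K-1)/2}(K+1)^K.$$

### Tools

We use the following published results.

**(T1) Ax's theorem [12].** Let $a_1,\dots,a_r$, with $r\ge1$, be holomorphic germs of one variable that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb C(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**(T2) Gabrielov's multiplicity bound [13], in a special case.** Let $F_1,\dots,F_k$ be affine combinations of $u_1,\dots,u_k,e^{u_1},\dots,e^{u_k}$ with an isolated common zero at $0\in\mathbb C^k$. Then $\dim\mathbb C\{u\}/(F_1,\dots,F_k)\le2^{k(k-1)/2}(k+1)^k$.

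**(T3) Effective Łojasiewicz inequality [14].** Let a compact semialgebraic set in $\mathbb R^n$ be described by polynomials of degree at most $\ell$, where $\ell\ge2$. Let $\Phi,\Psi$ be polynomials of degree at most $\ell$ such that $\Phi=0$ implies $\Psi=0$ on this set. Then $|\Psi|^{N_0}$ is at most a constant times $|\Phi|$ there, for some integer $N_0\le\ell^{O(n)}$.

**(T4) O-minimality [15, 16].** The real field with exponentiation is o-minimal and has definable choice. Given a definable family of functions of one variable and an integer $r$, each domain splits into boundedly many points and open intervals with the following property. On each interval the function is $C^r$, and its derivatives of orders $1,\dots,r$ have constant sign, possibly zero. The bound on the number of pieces is uniform over the family.

### Lagrangian Rigidity

Equip $\mathbb R^{2k}$, for $1\le k\le K$, with the form

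$$\omega\big((v,u),(v',u')\big)=\langle v,u'\rangle-\langle v',u\rangle .$$

A subspace is *isotropic* if $\omega$ vanishes on it. Its dimension is then at most $k$, and it is *Lagrangian* if the dimension equals $k$. The Lagrangian subspaces are exactly the kernels of the $k\times2k$ matrices $B=[B_1\ B_2]$ in the compact set

$$\mathcal L_k=\{B:\ B_1B_1^\top+B_2B_2^\top=I,\ \ B_1B_2^\top=B_2B_1^\top\}.$$

The rows of $B$ are orthonormal, so $\|Bv\|$ is the distance from $v$ to $\ker B$. For $B\in\mathcal L_k$ and $w\in[0,1]^k$, define

$$F(u)=B_1\operatorname{diag}(w)(e^u-\mathbf 1)+B_2u,$$

where the exponential acts coordinatewise.

**Lemma 1 — Isolated Zeros.** *If every $w_\mu$ is positive, then $0$ is an isolated zero of $F$ in $\mathbb C^k$.*

The use of Ax's theorem follows Wang [9], whose setting corresponds to Lagrangians that are graphs. In general $u$ need not be a function of $e^u$ through the equations, and we compensate with the nondegeneracy of the moment map familiar from Birch's theorem [17].

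*Proof.* Suppose not. Then the zero set contains a nonconstant holomorphic arc $u(s)$ with $u(0)=0$.

Let $a_1,\dots,a_r$ be a basis of the abelian group generated by the germs $u_1,\dots,u_k$. Then $r\ge1$ and $u=Ra$ for an integer matrix $R$ of rank $r$. The $a_j$ vanish at $0$, so they are $\mathbb Q$-independent modulo constants. Put

$$y_j=e^{a_j},\qquad \nu=R^\top\operatorname{diag}(w)(e^{Ra}-\mathbf 1).$$

The vector $\nu$ is a Laurent polynomial map of $y$. Its Jacobian at $y=\mathbf 1$ is the positive definite matrix $R^\top\operatorname{diag}(w)R$. Hence the Jacobian determinant is a nonzero germ along the arc. Every derivation of $\mathbb C(y)$ that vanishes on $\mathbb C(\nu)$ therefore vanishes on $y$. In characteristic zero this means that $y$ is algebraic over $\mathbb C(\nu)$.

The complex kernel of $B$ is isotropic for the bilinear extension of $\omega$. Consequently

$$\langle\nu(s),a(s')\rangle=\big\langle\operatorname{diag}(w)(e^{u(s)}-\mathbf 1),\,u(s')\big\rangle$$

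is symmetric in $s$ and $s'$. The vectors $(\nu(s),a(s))$ thus span an isotropic subspace of $\mathbb C^{2r}$, of dimension at most $r$. So $\mathbb C(\nu,a)$ has transcendence degree at most $r$. The same then holds for $\mathbb C(\nu,a,y)$, contradicting (T1). ∎

We next turn isolation into an identity with controlled coefficients. The device is a version of the multiplicity operators of Binyamini and Novikov [18]. Polynomials carry the Euclidean norm of their coefficients.

**Lemma 2 — A Uniform Certificate.** *There is an integer $N\le2^{O(K^5)}$, depending only on $K$, with the following property. Let $B\in\mathcal L_k$, $0<\tau\le1$, $w\in[\tau,1]^k$ and $1\le i\le k$. Then there are real polynomials $P,Q_1,\dots,Q_k$ of degree at most $m$ such that*

$$P(u_i)=\sum_{j=1}^k Q_j(u)F_j(u)+O(\|u\|^{m+1}),\qquad \|P\|=1,\quad \|Q_j\|\le C\tau^{-N}.$$

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $m$ in $u$. Its dimension $M$ satisfies $m<M\le(m+1)^K\le2^{O(K^3)}$. Let $T:\mathcal P^k\to\mathcal P$ send $(Q_j)$ to the Taylor polynomial of degree $m$ of $\sum_jQ_jF_j$.

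When all $w_\mu>0$, the cokernel of $T$ has dimension at most $m$, by Lemma 1 and (T2). Let $\Phi(B,w)$ be the sum of the squares of the minors of $T$ of order $M-m$. The entries of $T$ have degree at most two in $(B,w)$, so $\Phi$ has degree at most $4M$. On $\mathcal L_k\times[0,1]^k$ it can vanish only where $\prod_\mu w_\mu=0$.

There are $2k^2+k$ variables. Hence (T3) gives

$$\Phi\ge c\Big(\prod_\mu w_\mu\Big)^{N_0}\ge c\,\tau^{KN_0},\qquad N_0\le(4M)^{O(K^2)}\le2^{O(K^5)}.$$

Let $\lambda_1\ge\dots\ge\lambda_M$ be the singular values of $T$. They are at most $C$. By the Cauchy–Binet formula, $\Phi$ is the elementary symmetric function of order $M-m$ in the $\lambda_j^2$. Each of its terms contains a factor $\lambda_j^2$ with $j\ge M-m$, so $\Phi\le C\lambda_{M-m}^2$. Thus $\lambda_{M-m}\ge c\tau^N$, where $N$ is the largest value of $KN_0$ over $k\le K$.

The first $M-m$ left singular vectors span a subspace of codimension $m$. The polynomials in $u_i$ alone form a subspace of dimension $m+1$. The two subspaces therefore share a unit vector $P$, and it has a preimage under $T$ of norm at most $1/\lambda_{M-m}$. ∎

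**Lemma 3 — Almost Isotropic Vectors.** *Let $\varepsilon>0$ and let $v_1,\dots,v_m\in\mathbb R^{2k}$ satisfy $|\omega(v_i,v_j)|\le\varepsilon$ for all $i,j$. Then there is $B\in\mathcal L_k$ with $\|Bv_j\|\le C\sqrt\varepsilon$ for all $j$.*

No bound on the norms of the vectors is needed.

*Proof.* We use induction on $k$, starting from the trivial space. Write $\omega(v,v')=\langle Jv,v'\rangle$, with $J$ orthogonal and $J^2=-I$. Relabel so that $v_1$ has the largest norm $\rho$. If $\rho\le\sqrt\varepsilon$, any Lagrangian works.

Otherwise put $e=v_1/\rho$ and decompose

$$v_j=\alpha_je+\alpha'_jJe+\tilde v_j,\qquad \tilde v_j\perp e,\ Je .$$

Then $|\alpha_j|\le\rho$ and $|\alpha'_j|=|\omega(v_1,v_j)|/\rho\le\varepsilon/\rho\le\sqrt\varepsilon$. It follows that $|\omega(\tilde v_i,\tilde v_j)|\le3\varepsilon$.

By induction, the $\tilde v_j$ lie within $C\sqrt\varepsilon$ of a Lagrangian $\Lambda'$ in the orthogonal complement of $e$ and $Je$. The $v_j$ then lie within $C\sqrt\varepsilon$ of the Lagrangian $\mathbb Re\oplus\Lambda'$. ∎

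We now fix the exponent:

$$q=4(2m+N)+2,\qquad \gamma=\frac1{4q^K}\ge2^{-O(K^6)}.$$

### Arcs Inside a Valley

Split $z=z^\parallel+z^\perp$ along the span of the prototypes. Then

$$g(z)=g(z^\parallel)+z^\perp,\qquad \mathcal E(z)=\mathcal E(z^\parallel)+\tfrac12\|z^\perp\|^2,$$

and $g(z^\parallel)$ lies in the span. So $z\in V_\eta$ implies $z^\parallel\in V_\eta$ and $\|z^\perp\|\le\eta$. It therefore suffices to prove Theorem 2 in dimension at most $K$, which we now assume. The sets $V_\eta$, indexed by $(X,b,\eta)$, then form finitely many definable families determined by $K$.

Put $\sigma_\mu=\log p_\mu$ and $f_\mu=1/(1-\sigma_\mu)\in(0,1]$. A **regular arc** is a $C^{m+1}$ map from an open interval into $V_\eta$ along which every coordinate of $z$, $g$, $p$ and $f$ has derivatives of orders $1,\dots,m+1$ of constant sign. Definable choice and (T4) give the following.

> **(D)** Let $\varphi$ be $\mathcal E$, a coordinate of $z$, or a coordinate of $p$. Then $\varphi(V_\eta)$ is a union of at most $C$ points and open intervals. Each of these intervals carries a regular arc with $\varphi(z(s))=s$.

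**Lemma 4 — Length and Derivatives.**

*(a) Every regular arc has length at most $2K\eta+2\sum_\mu\operatorname{osc}\sqrt{p_\mu}$, where $\operatorname{osc}$ denotes the oscillation along the arc.*

*(b) Suppose $|\varphi|\le A$ on $(-1,1)$ and the derivatives of $\varphi$ of orders $1,\dots,m+1$ have constant sign. Then $|\varphi^{(j)}(0)|\le CA$ for $j\le m$.*

*Proof.* (a) We have $\sigma=X^\top z+b-(\log Z)\mathbf 1$, together with $\sum_\mu p_\mu=1$ and $Xp=z-g$. Hence, for derivatives of orders $i,j\ge1$ along the arc,

$$\langle p^{(i)},\sigma^{(j)}\rangle=\langle Xp^{(i)},z^{(j)}\rangle=\langle z^{(i)}-g^{(i)},z^{(j)}\rangle.\tag{3}$$

For $i=j=1$ this reads $\|z'\|^2=\langle g',z'\rangle+\sum_\mu(p_\mu')^2/p_\mu$. Therefore

$$\|z'\|\le\|g'\|+2\sum_\mu\big|(\sqrt{p_\mu})'\big| .$$

Integrate, using that the coordinates of $g$ and $p$ are monotone and that $\|g\|\le\eta$.

(b) This is the usual estimate from smooth parametrization; compare [19]. Put $\kappa=1/(m+1)$. For $1\le j\le m$, the function $\varphi^{(j)}$ is monotone and of constant sign. Integrating it over whichever of $[s-\kappa,s]$ and $[s,s+\kappa]$ has the larger absolute values gives

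$$\kappa\,|\varphi^{(j)}(s)|\le2\sup_{[s-\kappa,s+\kappa]}|\varphi^{(j-1)}| .$$

Iterate from $j$ down to $1$. ∎

The next lemma is the main step. It must deal with weights $p_\mu$ that are arbitrarily small. The corresponding prototypes cannot simply be deleted, because they may be arbitrarily far away. Their contribution to $\omega$, however, is small.

**Lemma 5 — The Consensus Is Pinned.** *For $0<\eta\le1$ and every index $\mu_0$, each connected component of $p_{\mu_0}(V_\eta)$ has length at most $C\eta^{4\gamma}$.*

*Proof.* By (D), it suffices to bound the length $h\le1$ of an interval carrying a regular arc parametrized by $p_{\mu_0}$. We may assume $h\le c_0$ for a constant $c_0>0$ chosen below. Indeed, a longer interval can be replaced by a subinterval of length $c_0\ge c_0h$, which changes only the final constant.

Reparametrize affinely by $s\in(-1,1)$, so that

$$p_{\mu_0}(s)=w_0+hs/2,\qquad h/2\le w_0\le1 .$$

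All quantities below are evaluated at $s=0$ unless an argument is shown, and $1\le i,j\le m$.

*Step 1: approximate isotropy.* By Lemma 4(a), the arc has length at most $4K$. Apply Lemma 4(b) to the coordinates of $z(s)-z(0)$, $g(s)$ and $f(s)$. This gives

$$\|z^{(j)}\|\le C,\qquad \|g^{(j)}\|\le C\eta,\qquad |f_\mu^{(j)}|\le C .$$

Antisymmetrizing (3) cancels the term $\langle z^{(i)},z^{(j)}\rangle$ and leaves

$$\Big|\sum_{\mu=1}^K\big(p_\mu^{(i)}\sigma_\mu^{(j)}-p_\mu^{(j)}\sigma_\mu^{(i)}\big)\Big|\le C\eta.\tag{4}$$

*Step 2: small weights.* Differentiating $\sigma_\mu=1-1/f_\mu$ and then $p_\mu=e^{\sigma_\mu}$ gives

$$|\sigma_\mu^{(j)}|\le C(1-\sigma_\mu)^{j+1},\qquad |p_\mu^{(i)}|\le Cp_\mu(1-\sigma_\mu)^{2i}.$$

Powers of $1-\log p_\mu$ grow more slowly than any negative power of $p_\mu$. Hence

$$|\sigma_\mu^{(j)}|\le C/p_\mu,\qquad |p_\mu^{(i)}\sigma_\mu^{(j)}|\le C\sqrt{p_\mu}.\tag{5}$$

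*Step 3: a gap between scales.* Put $\tau_l=(h/2)^{q^l}$ for $0\le l\le K$. Since $p_{\mu_0}\ge\tau_0$, at most $K-1$ weights lie below $\tau_0$. So one of the $K$ intervals $[\tau_{l+1},\tau_l)$ contains no weight. For this $l$, set

$$\tau=\tau_l,\qquad I=\{\mu:p_\mu\ge\tau\}\ni\mu_0 .$$

Every weight outside $I$ is less than $\tau^q$. By (4) and (5), the vectors $v_j=(p_I^{(j)},\sigma_I^{(j)})$ satisfy

$$|\omega(v_i,v_j)|\le\varepsilon:=C(\eta+\tau^{q/2}).$$

Lemma 3 provides $B\in\mathcal L_{|I|}$ with $\|Bv_j\|\le C\sqrt\varepsilon$ for all $j$.

*Step 4: the certificate.* Form $F$ from this $B$ and from $w=p_I(0)\in[\tau,1]^I$. Put $u(s)=\sigma_I(s)-\sigma_I(0)$. Then

$$F(u(s))=B_1\big(p_I(s)-p_I(0)\big)+B_2\big(\sigma_I(s)-\sigma_I(0)\big).$$

The Taylor coefficients of $F(u(s))$ through order $m$ are therefore at most $C\sqrt\varepsilon$. By (5), those of $u(s)$ are at most $C/\tau$.

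Substitute $u(s)$ in Lemma 2, applied to the index $\mu_0$. The remainder is $O(|s|^{m+1})$. Thus the Taylor coefficients of $P(u_{\mu_0}(s))$ through order $m$ are at most

$$C\tau^{-N-m}\sqrt\varepsilon .$$

On the other hand, $u_{\mu_0}(s)=\log(1+\alpha s)$ with $\alpha=h/(2w_0)\in[\tau,1]$. The linear map sending $P$ to the Taylor polynomial of degree $m$ of $P(\log(1+s))$ is triangular with unit diagonal. Since $\|P\|=1$, some coefficient of $P(\log(1+\alpha s))$ of order at most $m$ has absolute value at least $c\alpha^m\ge c\tau^m$.

Compare the two bounds and square. As $2(2m+N)=q/2-1$, we obtain

$$\tau^{q/2-1}\le C_1\big(\eta+\tau^{q/2}\big),$$

where $C_1\ge1$ depends only on $K$. Choose $c_0=1/C_1$. Then $\tau\le h/2\le1/(2C_1)$, and the last term can be absorbed on the left. Hence

$$(h/2)^{q^K}\le\tau^q\le\tau^{q/2-1}\le2C_1\eta .$$

This gives $h\le C\eta^{4\gamma}$. ∎

### Proof of Theorem 2

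Let $\eta\le1$. The values of $p_\mu$ along a regular arc lie in one component of $p_\mu(V_\eta)$. Lemma 5 therefore gives $\operatorname{osc}\sqrt{p_\mu}\le C\eta^{2\gamma}$. For $\eta>1$ we use $\operatorname{osc}\sqrt{p_\mu}\le1$. In both cases, Lemma 4(a) shows that **every regular arc has length at most $C\psi(\eta)$**.

Apply (D) to each coordinate of $z$. The corresponding projection of $V_\eta$ is covered by at most $C$ intervals of length $C\psi(\eta)$. Products of these intervals give (a).

Now apply (D) to $\mathcal E$. On an arc with $\mathcal E(z(s))=s$ we have $1=\langle g,z'\rangle\le\eta\|z'\|$. Its parameter interval thus has length at most $C\eta\psi(\eta)$. This gives (b). ∎

### Proof of Theorem 1

We count steps through near-critical values, in the spirit of Yomdin [20]. For $\eta\in\{2^j:j\in\mathbb Z\}$, let $n(\eta)$ be the number of times $t\in[t_0,t_1)$ with

$$\eta/2<\sqrt{\delta_t}\le\eta .$$

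At such a time, (2) gives $\|g(z_t)\|=\|z_{t+1}-z_t\|\le2\eta$. By Theorem 2(b), $\mathcal E(z_t)$ lies in one of at most $C$ intervals of length $C\eta\psi(\eta)$.

The energy never increases, and each counted step lowers it by more than $\eta^2/4$. So each interval accounts for at most $1+C\psi(\eta)/\eta$ counted steps. Therefore

$$n(\eta)\le C\eta^{2\gamma-1}\quad(\eta\le1),\qquad n(\eta)\le C\quad(\eta>1).\tag{6}$$

Also $n(\eta)=0$ unless $\eta<2\sqrt\Delta$, because $\delta_t\le\Delta$.

**(i)** Summing two geometric series,

$$\sum_{t_0\le t<t_1}\sqrt{\delta_t}\le\sum_{\eta<2\sqrt\Delta}\eta\,n(\eta)\le C\big(\Delta^\gamma+\Delta^{1/2}\big).\tag{7}$$

Now use (2).

**(ii)** Sum (6) over $\varepsilon<\eta<2\sqrt\Delta$. The scales $\eta\le1$ contribute at most $C\varepsilon^{2\gamma-1}$. The scales $\eta>1$ contribute at most $C(1+\log(1+\Delta))$.

**(iii)** By (i), $z_t$ converges to a point $z^*$. This point is stationary because $g(z_t)=z_t-z_{t+1}\to0$. Put $e_t=\mathcal E(z_t)-\mathcal E(z^*)$.

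The classical Łojasiewicz inequality for analytic functions states that $|\mathcal E-\mathcal E(z^*)|^\theta$ is at most a constant times $\|g\|$ near $z^*$, for some $\theta<1$; see [5]. In particular, $e_t\le\|g(z_t)\|$ for all large $t$. Then (1) gives $e_{t+1}\le e_t-e_t^2/2$, so $e_t=O(1/t)$. Applying (i) on $[t,\infty)$ gives $\|z_t-z^*\|=O(t^{-\gamma})$. ∎

> **CORE INSIGHT**
>
> A long, nearly flat valley would make the curve $(p,\log p)$ nearly isotropic. Over a finite set of prototypes, the exponential function forbids this. The obstruction does not involve the keys or the temperature, which is why the bounds depend on $K$ alone.

## 4A · SHARPNESS

### What Cannot Be Removed

The exponent $1/2$ for large $\Delta$ is optimal. If all prototypes coincide, the first step has $\sqrt\beta\,\|z_1-z_0\|=\sqrt{2\Delta}$. The dependence on $K$ is also necessary.

**Proposition 3 — Both Constants Depend on $K$**

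*Suppose Theorem 1(i) holds with some pair $(C_K,\gamma)$, even just for $L=1$, $d=2$ and $b=0$. Then $\gamma\le1/(2K)$, and $C_K$ is at least an absolute positive constant times $\sqrt K$.*

*Proof. The exponent.* We use Gaussian quadrature, a familiar way to approximate a Gaussian by a finite mixture [21]. Let $y_\mu,w_\mu$ be the $K$ Gauss–Hermite nodes and weights for the standard normal law. They reproduce its moments through order $2K-1$, and their moment of order $2K$ is too small by $K!$.

The scalar memory with prototypes $y_\mu$, biases $\log w_\mu$ and $\beta=1$ therefore has energy

$$\mathcal E(u)=\frac{K!}{(2K)!}\,u^{2K}+O(u^{2K+2}).$$

From a small $u_0>0$, its trajectory decreases to $0$. The length is $u_0$, and $\Delta$ is of order $u_0^{2K}$. So (i) for this memory forces $\gamma\le1/(2K)$.

To remove the biases, take $x_\mu=(y_\mu,\,H+H^{-1}\log w_\mu)$ and $z_0=(u_0,H)$, with $H$ large. Every iterate has the form $(u,H+\xi)$ with $\xi=O(1/H)$. Up to a common term, its scores are $y_\mu u+(1+\xi/H)\log w_\mu$.

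As $H\to\infty$, the steps and energy differences over any finite time window converge to those of the biased memory. The constants in (i) do not depend on $H$, so the inequality passes to the limit on finite windows, and then on $[0,\infty)$.

*The constant.* Put $\phi=1/K$ and

$$x_j=e^{j\phi^2}(\cos j\phi,\ \sin j\phi),\qquad 1\le j\le K .$$

Then $\log\langle x_j,x_{j+l}\rangle=\log\|x_j\|^2+\chi(l)$, where $\chi(l)=\phi^2l+\log\cos(\phi l)$. The function $\chi$ is concave on the relevant range, and $\chi(0)<\chi(1)>\chi(2)$. So the unique best match of $x_j$ is $x_{j+1}$ for $j<K$, and the best match of $x_K$ is itself.

Start from $z_0=x_1$ and let $\beta\to\infty$. The first $K-1$ steps converge to the path $x_1,\dots,x_K$. Its length is at least $2(K-1)\sin(\phi/2)$, which is bounded below by an absolute positive constant. The limiting energy drop is positive and at most

$$\tfrac12\big(\|x_K\|^2-\|x_1\|^2\big)\le\tfrac12\big(e^{2/K}-1\big)\le 2/K .$$

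For large $\beta$ we have $\Delta\ge1$, so (i) bounds the length by $C_K$ times the square root of the energy drop. This gives the claimed lower bound on $C_K$. ∎

## 4B · GUARANTEES

### Temperature-Free Length & Consensus Variation

**Corollary 4 — Uniform Retrieval Bounds**

*Let $D=\max_{\mu,\nu}\|x_\mu-x_\nu\|>0$. For every $\beta>0$ and every $t_0\ge1$,*

$$\sum_{t\ge t_0}\|z_{t+1}-z_t\|\le C\,D\left(\frac{\mathcal E(z_{t_0})-\mathcal E(z^*)}{D^2}\right)^{\gamma}\le C\,D,$$

*and*

$$\sum_{t\ge1}\|p_{t+1}-p_t\|_1\le C\big(1+\log(1+\beta D^2)\big),$$

*where $C$ depends only on $K$.*

*Proof.* From time $1$ on, the state lies in the convex hull of the prototypes. There $\|\nabla\mathcal E\|\le D$, so the remaining energy drop is at most $D^2$.

If $\beta D^2\ge1$, the first bound follows from Theorem 1(i), since $\beta^{\gamma-1/2}\le D^{1-2\gamma}$.

If $\beta D^2<1$, the Jacobian of the update is $\beta$ times a covariance matrix of the prototypes, and has norm at most $1/4$. The remaining length is then at most $\frac43\|z_{t_0+1}-z_{t_0}\|$, and (2) gives the bound.

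For the consensus, (2) and (6) show that the steps with $\delta_t\le1$ contribute at most $C$ in total. Every other step contributes at most $2$, and Theorem 1(ii) with $\varepsilon=1$ counts these steps. ∎

**Relaxed updates.** Fix $\vartheta\in(0,2)$ and consider the iteration $z_{t+1}=z_t-\vartheta\nabla\mathcal E(z_t)$ of [4]. Identity (1) becomes

$$\delta_t=\beta\vartheta(1-\vartheta/2)\|\nabla\mathcal E(z_t)\|^2+\mathrm{KL}(p_t\|p_{t+1}).$$

The proof of Theorem 1 applies with constants that also depend on $\vartheta$, and with the same exponent $\gamma$.

## 5 · TAKE-HOME

### Conclusions & Future Directions

- **Dissipation controls length uniformly.** The finite-length assertion of [1] becomes a power law whose constants depend only on $K$. No separation, norm bound or nondegeneracy is assumed.
- **Few steps are large.** For fixed $K$, the number of steps dissipating more than $\varepsilon^2/\beta$ is $O\big(\varepsilon^{-(1-2\gamma)}+\log(1+\Delta)\big)$.
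- **Isotropic Gaussian mixtures have no long flat valleys.** Theorem 2 extends finiteness of the stationary set to a quantitative statement about near-stationary points, uniformly over centres, weights and dimension.
- **The estimates are for fixed $K$.** The constant $C_K$ is not explicit, so they give no capacity bound when $K$ grows with $d$. They also do not assert that the limit is a single prototype.

**Future directions:** The optimal exponent, which lies between $2^{-O(K^6)}$ and $1/(2K)$ · An explicit value of $C_K$ · Whether the logarithm in the consensus bound is needed.
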